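# NEAR-OPTIMALITY PROOF FOR A SYMMETRIC SEARCH TECHNIQUE IN MANY VARIABLES AT FINITE RESOLUTION

Claude

*Autonomous unpublished manuscript*

A function must often be maximized by experiments that cannot be placed arbitrarily close together. With one variable this costs little. Kiefer [1] showed that Fibonacci search is minimax, and Avriel and Wilde [2] proved its symmetric form optimal when experiments must be a distance $\delta$ apart; the final interval can then be as short as $2\delta$. With many variables one usually infers a contour tangent from closely spaced experiments and discards the side that is lower [3]. The rigorous methods of this kind, due to Yudin and Nemirovskii (see [4]) and to Protasov [5], let the spacing shrink with the accuracy demanded, and the recent lower bound of Kerger [6] imposes no spacing. Two other restrictions have been studied: errors in the values [7], and exact optimization over a lattice [8]. The present paper keeps the spacing rule of [2] and determines, apart from a power of the logarithm of the dimension, how small the volume of the final region can be made. No earlier bounds for this problem are known to the author.

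Let $\Omega$ be a closed ball of radius $D$ in $\mathbb R^d$. A function $y$ on $\Omega$ is *unimodal* if it attains its maximum, at $x^*$ say, and

$$(1)\qquad y((1-t)u+tv)>\min\{y(u),y(v)\},\qquad u\ne v,\quad 0<t<1 .$$

A strategy $S(n,\delta)$ evaluates $y$ exactly at no more than $n$ points of $\Omega$, each chosen in the light of the earlier values, subject to

$$(2)\qquad |x_i-x_j|\ge\delta,\qquad i\ne j .$$

Equal values are allowed. The final *region of uncertainty* consists of all $z$ such that some unimodal function with the observed values has its maximum at $z$. For any set $X$, let $\operatorname{rad}X$ be the radius of a ball with the same outer volume. Let $\rho(n,\delta)$ be the infimum, over deterministic strategies, of the supremum, over unimodal functions, of this radius for the final region.

The purpose of this paper is to prove that, with absolute constants $c,C>0$,

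$$(3)\qquad c\min\Big\{D,\ \delta\Big(\frac d{\log n}\Big)^{3/2}\Big\}\le\rho(n,\delta)\le C\delta\Big(\frac d{\log n}\Big)^{3/2}(\log d)^6$$

whenever

$$(4)\qquad d\ge2,\qquad D\ge3\delta,\qquad d^{\,C}\log(D/\delta)\le n\le e^d .$$

Condition (4) can be met only when $d$ is large. Within this range, and for a large starting ball, polynomially many experiments reach a final radius of about $d^{3/2}\delta$ and no better. To gain a further factor $K$, one must multiply $\log n$ by about $K^{2/3}$. Only evaluations are counted, and only the volume of the final region is bounded, not its diameter.

Logarithms are natural and $L=\log d$. The constants $c$, $C$ and those implied by $O(\cdot)$ are absolute and may change from line to line. In Lemmas 1–4, $d$ exceeds a suitable absolute constant. We write $B$ for the unit ball, $g$ for a standard Gaussian vector, $\gamma$ for its law, and $\|\cdot\|_A$ for the norm with unit ball $A$. "Symmetric" and "centered" refer to the origin. The following known facts will be used.

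(A) Let $K$ be a convex body with centroid $0$. Every halfspace containing $0$ holds at least $1/e$ of its volume. Also $-K\subset dK$, $\operatorname{rad}(K\cap-K)\ge\frac12\operatorname{rad}K$ and $\operatorname{rad}(K-K)\le4\operatorname{rad}K$ [9]. Some centered ellipsoid $E$ satisfies $E\subset K\subset(d+1)E$ [10]. The smallest ellipsoid containing a symmetric body $A$ lies in $\sqrt d\,A$ [9].

(B) For every symmetric convex body $A$ there is a linear map $S$ with $\mathbb E\|Sg\|_A\le1$ and $|\det S|^{1/d}\ge c\operatorname{rad}A/(\sqrt d\,L)$. This is the estimate of Figiel, Tomczak-Jaegermann and Pisier combined with Urysohn's inequality [9, 11].

(C) If $z$ is uniform on a bounded Borel set $U$ of positive volume and $1\le p\le d$, the body with support function $\theta\mapsto(\mathbb E|\theta\cdot z|^p)^{1/p}$ has $\operatorname{rad}\ge c\sqrt{p/d}\,\operatorname{rad}U$ [12, 13].

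(D) A symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law [14]. Also, by Schwarz's inequality, $\gamma(W+w)\ge\gamma(W)^2e^{-|w|^2}$ for every Borel set $W$.

(E) If a random vector $\xi$ in a space of dimension $d'$ has a density and a finite mean, there is a Euclidean norm for which $\mathbb E|\xi|=1$ and $d'\,\mathbb E[\xi\xi^T/|\xi|]=I$ [15].

The strategy replaces every point it would like to test by a pair of points placed symmetrically about it. The displacements lie in one subspace of low dimension. The first lemma chooses them so that (2) holds while their sum stays small.

**Lemma 1:** Let $A$ be a symmetric convex body, $1\le k\le d$ and $0<h\le1/16$. Suppose that, for a sufficiently large absolute constant $C_0$,

$$(5)\qquad \operatorname{rad}A\ge C_0\,\delta\,L^{5/2}h^{-1/2}(n/h)^{1/k}.$$

Then there are a $k$-dimensional subspace $W$ and a function $\Psi$ on $W$, with $\Psi(0)\le1$ and $\|a\|_A\le\Psi(a)/(10^4L)$, having the following property. Given $a\in W$, $x\in\mathbb R^d$ and at most $n$ other points, there is $s\in W$ such that $\Psi(a\pm s)\le\Psi(a)+3h$ and the points $x\pm s$ are at distance at least $\delta$ from each other and from the given points.

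**Proof:** By (B) there are orthonormal vectors $u_i$ and numbers $\sigma_1\ge\dots\ge\sigma_d$, with geometric mean at least $c\operatorname{rad}A/(\sqrt dL)$, such that $\mathbb E\|\sum g_i\sigma_iu_i\|_A\le1$. Divide the first $k\lfloor d/k\rfloor$ indices into $k$ equal blocks, and let $v_j=\sum\pm\sigma_iu_i$, summed over block $j$. For random signs the contraction principle gives
$$\mathbb E\Big\|\sum g_jv_j\Big\|_A\le\sqrt{\pi/2}\;\mathbb E\max|g_j|\le C\sqrt L .$$
Fix signs for which this bound holds. The $v_j$ are orthogonal, and by the inequality of the means the geometric mean of their lengths is at least $c\operatorname{rad}A/(\sqrt kL)$.

Let $W$ be their span and put $G=cL^{-3/2}\sum g_jv_j$, with $c$ so small that $\mathbb E\|G\|_A\le1/(10^4L)$. Define
$$\Psi(a)=10^4L\;\mathbb E\|a+G\|_A .$$
The first two assertions follow, the second by Jensen's inequality.

Choose $s$ at random with the law of $\sqrt h\,G$. Since $\sqrt{1+h}\le1+h/2$, we have $\mathbb E\Psi(a\pm s)\le\Psi(a)+h/2$. Hence the symmetric convex set of $s$ for which
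$$\Psi(a+s)+\Psi(a-s)-2\Psi(a)\le2h$$
has probability at least $1/2$. If $\ell$ is a subgradient of $\Psi$ at $a$, then $\ell(s)$ is centered normal with $\mathbb E|\ell(s)|\le\sqrt h$. So $|\ell(s)|\le h$ with probability at least $\sqrt h/2$. By (D), both events occur with probability at least $\sqrt h/4$. When they do, convexity gives $\Psi(a\mp s)\ge\Psi(a)-h$, and therefore $\Psi(a\pm s)\le\Psi(a)+3h$.

The spacing condition excludes $s$ from at most $2n+1$ balls of radius $\delta$. Each meets $W$ in volume at most $(2\pi e/k)^{k/2}\delta^k$. Multiplying by the greatest density of $s$ and using (5), we find that each has probability at most
$$\Big(\frac{C\delta L^{5/2}}{\sqrt h\,\operatorname{rad}A}\Big)^k\le\frac{\sqrt h}{20n}.$$
Together they have probability less than $\sqrt h/4$, so a suitable $s$ exists. ∎

The search proceeds in rounds, and the origin is moved to a new point of $\Omega$ before each round. A round uses $A$, $k$, $h$ as in Lemma 1, a convex body $H$, a set $X$, and for each $x\in X$ a set $Q(x)$ of at most $M$ points, such that

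$$(6)\qquad A\subset H\subset d^5A,\qquad H\subset\Omega,\qquad X\subset2\Omega,\qquad \operatorname{int}H\subset\operatorname{conv}X,\qquad Q(x)\subset(1+h)H .$$

Put $\alpha=8h$ and

$$(7)\qquad Z(x)=\{z:\ x=(1-\alpha)q+\alpha tz\ \text{ for some } q\in\operatorname{conv}Q(x),\ 0<t\le2\}.$$

As in [4, 5], the round moves to lower and lower points until it is stopped by higher neighbors.

**Lemma 2:** Suppose (5) and (6) hold. Using $O(5^k+(d+M)L/h)$ evaluations, one can find $x\in X$ such that no unevaluated point of $Z(x)$ is in the region of uncertainty. Condition (2) is preserved, provided the total number of evaluations, including earlier ones, is at most $n$.

**Proof:** To *test* a point $x$ *from* $a\in W$ means to evaluate $y$ at the two points $x\pm s$ supplied by Lemma 1.

There are at most $5^k$ points of $A\cap W$ whose hull contains $\frac12(A\cap W)$, namely a $\frac12$-net. There are $2d$ points of $A$ whose hull contains $A/d$, namely an Auerbach basis and its negatives. Divide all these points by $32$ and test them from $0$. The set $T$ of points evaluated lies in $A/16$, and

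$$(8)\qquad \operatorname{conv}T\supset\tfrac1{64}(A\cap W),\qquad \operatorname{conv}T\supset\tfrac1{32d}A .$$

At the start of cycle $j=0,1,\dots$ we have an evaluated point $m=a+v$, called the pivot, with $a\in W$ and

$$(9)\qquad y(m)\le\min_Ty,\qquad \Psi(a)\le1+6hj,\qquad v\in r\operatorname{int}H,\qquad r=\tfrac18(1-h)^j .$$

Initially $m$ is the lowest point of $T$ and $a=0$. A cycle has two steps.

(i) Write $v$ as a convex combination of at most $d+1$ points $rx$, $x\in X$, and test the points $a+rx$ from $a$. The hull of the evaluated points contains $m$, so by (1) one of them, $a\pm s+rx$, is no higher than $m$. Make it the pivot and replace $a$ by $a\pm s$.

(ii) For this $x$, test the points $a+(1-2h)rq$, $q\in Q(x)$, from $a$. If no value is below $y(m)$, stop. Otherwise make a lower point the pivot and again replace $a$ by the corresponding $a\pm s$.

Since $(1-2h)(1+h)<1-h$, a completed cycle preserves (9). Let $J=\lceil h^{-1}\log(16d^6)\rceil$. Up to the start of cycle $J$ we have $\Psi(a)\le39L$, so $a\in A/256$. In particular, by (6), all the evaluations are in $\Omega$. If cycle $J$ were reached, then $v\in A/(128d)$, and (8) would put $m$ in the interior of $\operatorname{conv}T$. By (1) this contradicts $y(m)\le\min_Ty$. Thus the round stops, within the stated number of evaluations.

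At the stop, $m=a+rx$. For any unimodal function with the observed values, the set $Y=\{u:y(u)\ge y(m)\}$ is convex. It contains $a+(1-2h)rq$ for every $q\in\operatorname{conv}Q(x)$, and by (8) it contains the segment $[a,2a]$. Take $z\in Z(x)$, with $q,t$ as in (7), and put
$$\omega_1=\frac{1-\alpha}{1-2h},\qquad \omega_2=\alpha rt,\qquad \omega_0=1-\omega_1-\omega_2 .$$
Then $\omega_1\le1-\alpha+4h$ and $0<\omega_2\le\alpha/4$, whence $\omega_0\ge\alpha/4\ge\omega_2$. Moreover
$$m=\omega_1\big(a+(1-2h)rq\big)+\omega_0\Big(1+\frac{\omega_2}{\omega_0}\Big)a+\omega_2z .$$
So $m=(1-\omega_2)u+\omega_2z$ with $u\in Y$. If $z\ne m$ were the maximizer, (1) would give $y(m)>y(m)$. ∎

Note that the round makes no use of the values beyond comparing them.

It remains to choose $H$ so that every $Z(x)$ removes an appreciable part of the region of uncertainty, although that region need not be convex. A covering lemma is needed first. Its packing step is the usual proof of the dual Sudakov inequality [9].

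**Lemma 3:** Let $F$ be a compact convex set, in a Euclidean space of dimension at most $d$, with $F\supset d^{-10}B$. Let $2\le p\le d$ and $0<\sigma\le1$. Suppose that, with probability at least $3/4$, the point $\sigma g$ lies within distance $\sigma\sqrt p/100$ of $F$. Then $F$ contains a polytope $\Pi$, with $0\in\Pi$ and with $d^{O(p)}$ vertices, such that $\sigma\sqrt p\,B$ is covered by $d^{O(p)}$ translates of $-9\Pi$.

**Proof:** Divide all lengths by $\sigma$ and put $\epsilon=\sqrt p/100$. Let $\Gamma$ be the set of $v$ with $|v|\le2\sqrt d$ such that both $v$ and $-v$ are within $\epsilon$ of $F$. It is convex and symmetric, and $\gamma(\Gamma)\ge1/4$. Put $\Gamma_0=\Gamma\cap\sqrt pB$.

Given a unit vector $\theta$, let $w$ maximize $\theta\cdot w$ on $\Gamma_0$. By (D), the set $w+\{v\in\Gamma:\theta\cdot v\ge0\}$, which lies in $2\Gamma$, has measure at least $e^{-p}/64$. Therefore some sample of $\lceil d^3e^p\rceil$ Gaussian points meets this set for every $\theta$ in a $(1/d)$-net of the sphere, the net having at most $(3d)^d$ elements. The hull of the sample points lying in $2\Gamma$ then comes within $5/\sqrt d\le\epsilon$ of every point of $\Gamma_0$.

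Each of these sample points is within $2\epsilon$ of a point of $2F$. We thus obtain a polytope $\Pi\subset F$ with $\Gamma_0\subset2\Pi+3\epsilon B$, and by symmetry $\Gamma_0\subset-2\Pi+3\epsilon B$. By adding at most $2d$ vertices we may also assume $\Pi\supset d^{-11}B$.

Take a maximal family of disjoint sets $b+\Gamma$ with $|b|\le\sqrt p$. By (D) it has at most $16e^p$ members. By maximality the sets $b+2\Gamma_0$ cover $\sqrt pB$. So $\sqrt pB$ is covered by $16e^p$ translates of $-4\Pi+\frac12\sqrt pB$. Repeating this $j$ times covers it by $(16e^p)^j$ translates of $-8\Pi+2^{-j}\sqrt pB$. For some $j=O(L)$ the last ball lies in $-\Pi$. ∎

**Lemma 4:** Let $2\le p\le d$ and

$$(10)\qquad h=\frac{p^2}{d^2L^4}.$$

Let $U$ be a Borel subset of a convex body $K\subset\Omega$, with $\operatorname{rad}K\le d^5\operatorname{rad}U$. Then, for a suitable origin in $K$, there are $A,H,X,Q$ satisfying (6), with $M=d^{O(p)}$, such that

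$$(11)\qquad \operatorname{rad}A\ge c\sqrt{p/d}\,\operatorname{rad}U,\qquad \operatorname{vol}(U\cap Z(x))\ge d^{-O(p)}\operatorname{vol}U\quad(x\in X).$$

**Proof:** *Choice of the origin.* We first remove outlying points, in the manner of [16]. Start with $U_1=U$, and let $P$ always denote the closed convex hull of $U_1$. Suppose a slab, whose width is at most $1/(2d)$ of the width of $P$ in the same direction, holds all but a fraction $d^{-2}$ of $U_1$. Then replace $U_1$ by its part in the slab.

Each replacement at least halves $\operatorname{vol}P$, because $\operatorname{vol}P$ is at least $1/d$ times the product of a width and the largest perpendicular section. Since $\operatorname{vol}K\le d^{5d}\operatorname{vol}U$, the process ends within $8dL$ replacements, with $\operatorname{vol}U_1\ge\frac12\operatorname{vol}U$. Let $\mu$ be the uniform law on $U_1$ and $\bar z$ its mean. For every $\theta$,

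$$(12)\qquad \mathbb E_\mu|\theta\cdot(z-\bar z)|\ge\frac1{4d^3}\max_{u\in P-P}\theta\cdot u .$$

Put $\varepsilon=1/(p-1)$, so that $1+\varepsilon$ is the exponent conjugate to $p$. Norms of functions of $z$ are taken with respect to $\mu$. Define the convex body
$$N=\{\mathbb E_\mu[wz]:\ w\ge0,\ \mathbb E_\mu w=1,\ \|w\|_{1+\varepsilon}\le2\}\subset P .$$
If $w\ge0$ and $\|w\|_{1+\varepsilon}\le1$, then $w+1-\mathbb E_\mu w$ is admissible. Hence the support function of $N-\bar z$ is at least $\|(\theta\cdot(z-\bar z))_+\|_p$, and that of $N-N$ is at least $\|\theta\cdot(z-\bar z)\|_p$.

Move the origin to the centroid of $N$ and put $A=\frac12e^{-6}(N\cap-N)$. By (A), $A$ contains $c(N-N)/d$ and $\operatorname{rad}A\ge c\operatorname{rad}(N-N)$. Thus (C) gives the first part of (11), and (12) gives $P-P\subset d^5A$.

*Choice of $H$.* Put $\kappa=1/(dL)$. For each centered ellipsoid $E$ let $b(E)=(\operatorname{vol}U_1/\operatorname{vol}E)^\kappa$. Let $H$ be the closed convex hull of all points
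$$b(E)\,\mathbb E_\mu[wz],\qquad w\ge0,\quad w=0\text{ off }E,\quad \|w\|_{1+\varepsilon}\le1 .$$
Its support function is

$$(13)\qquad \max_E\ b(E)\,\|1_E\,(\theta\cdot z)_+\|_p .$$

The maximum is attained by some $E\subset\sqrt d(P-P)$. Indeed, $E$ may be replaced by the smallest centered ellipsoid containing $E\cap P$, and the expression tends to zero as $E$ degenerates.

Since $\mu(E)\le\min\{1,b(E)^{-1/\kappa}\}$ and $\kappa p\le1/2$, we have $b(E)\mu(E)^{1/p}\le1$. As $\mathbb E_\mu w\le\mu(E)^{1/p}$, it follows that $H\subset P$. The smallest centered ellipsoid containing $P$ has $\operatorname{rad}\le d^6\operatorname{rad}U_1$, and so has $b\ge e^{-6}$. Hence $A\subset H$.

Fix $\theta$ for which (13) equals $1$. We shall construct $x\in2P$ with $\theta\cdot x=1$, together with a set $Q(x)$ as required in (6) and (11). Taking for $X$ the set of all these points then gives $\operatorname{int}H\subset\operatorname{conv}X$ and proves the lemma.

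*A tilted law.* Let $E$ attain (13) and write $b=b(E)$. Put
$$\lambda=\theta\cdot z,\qquad \zeta=z/\lambda,\qquad d\nu=b^p\,1_E\,\lambda_+^p\,d\mu,\qquad x_0=\mathbb E_\nu\zeta .$$
Then $\nu$ is a probability law, and $\zeta$ lies in the hyperplane $\theta\cdot\zeta=1$. We have $\nu(\lambda<\frac12)\le b^p\mu(E)2^{-p}\le\frac14$. Also $\lambda\le d^5$ on $P$, so $1\le d^5b\,\mu(E)^{1/p}\le d^5/b$ if $b\ge1$. Therefore

$$(14)\qquad \nu\le d^{10p}\mu .$$

The maximality of $E$ gives, for every centered ellipsoid $E'$,

$$(15)\qquad \nu(E')\le(\operatorname{vol}E'/\operatorname{vol}E)^{1/J},\qquad\text{where now } J=dL/p .$$

For a probability density $\psi$ with respect to $\nu$, take $w$ proportional to $1_E\lambda_+^{p-1}\psi$ in the definition of $H$. This shows that $\mathbb E_\nu[\psi\zeta]\in(\mathbb E_\nu\psi^{1+\varepsilon})^{1/(1+\varepsilon)}H$. In particular $x_0\in H$, and

$$(16)\qquad \mathbb E_\nu\psi^{1+\varepsilon}\le1+h\quad\text{implies}\quad \mathbb E_\nu[\psi\zeta]-x_0\in F:=\{u\in\theta^\perp:\ x_0+u\in(1+h)H\}.$$

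We claim that $\theta^\perp$ has a Euclidean norm with the following two properties:

(a) $F$ satisfies the hypotheses of Lemma 3 for some $\sigma$ with $\sigma\sqrt p\ge ch\sqrt L$;

(b) with $\nu$-probability at least $c/L$, both $\lambda\ge\frac12$ and $\zeta$ lies in a fixed ball of radius $2$ in the hyperplane.

Grant this for the moment. Because $d$ is large, $18/(\sigma\sqrt p)\le(1-\alpha)/\alpha$. Lemma 3 therefore covers the ball in (b) by $d^{O(p)}$ sets $\zeta_0-\frac{1-\alpha}\alpha\Pi$, with $\theta\cdot\zeta_0=1$. By (14), for one such $\zeta_0$ the points $z$ with $\lambda\ge\frac12$ and $\zeta\in\zeta_0-\frac{1-\alpha}\alpha\Pi$ have $\mu$-measure at least $d^{-O(p)}$.

Let $x=(1-\alpha)x_0+\alpha\zeta_0$, and let $Q(x)$ consist of the vertices of $x_0+\Pi$. Each of these points $z$ satisfies
$$x=(1-\alpha)\Big(x_0+\frac\alpha{1-\alpha}(\zeta_0-\zeta)\Big)+\frac\alpha\lambda z .$$
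Thus $z\in Z(x)$. The same identity shows that $x\in2P$, as required. It remains to prove the claim.

*The case $hp\le L^2$.* Use the norm given by (E) for $\xi=\zeta-x_0$ under $\nu$. Then $|\xi|\le2$ with probability at least $1/2$, which gives (b).

Put $\tau=\sqrt{hp/2}\,/L\le1$. For $f\ge-1$ we have $(1+f)^{1+\varepsilon}\le(1+f)(1+\varepsilon f)$. If $|\phi|\le\tau/2$, the density $\psi=1+\phi-\mathbb E_\nu\phi$ consequently has $\mathbb E_\nu\psi^{1+\varepsilon}\le1+\varepsilon\tau^2\le1+h$. By (16), $\mathbb E_\nu[\phi\xi]\in F$.

Now (E) represents every vector $v$ as
$$v=(d-1)\,\mathbb E_\nu\big[\langle v,\xi/|\xi|\rangle\,\xi\big].$$
Hence $F\supset\frac\tau{2d}B$. For $v=g$, replace the coefficient $\langle g,\xi/|\xi|\rangle$ by zero whenever its absolute value exceeds $3\sqrt L$. The coefficient is standard normal for each $\xi$, so the resulting vector $g'$ satisfies $\mathbb E|g-g'|\le d\cdot d^{-9/2}$. Also $\sigma g'\in F$ for $\sigma=\tau/(6d\sqrt L)$. By (10), $\sigma\sqrt p\ge ch\sqrt L$. This proves (a).

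*The case $hp>L^2$.* Here $p$ is large. Choose coordinates in which $E$ is the unit ball. Since $\frac12\le\lambda\le d^5$ with probability at least $3/4$, some range $\lambda_0\le\lambda<2\lambda_0$ with $\lambda_0\ge\frac12$ has $\nu$-measure $\beta\ge c/L$. Let $\pi$ be $\nu$ conditioned on this range, and put $\xi=\lambda_0\zeta-\mathbb E_\pi[\lambda_0\zeta]$.

The norm on $\theta^\perp$ will be $\lambda_0|\cdot|$. Property (b) holds because $|\lambda_0\zeta|\le1$ under $\pi$. Also $F\supset hH\cap\theta^\perp$ and $E\subset d^{11/2}H$, so $F$ contains the ball of radius $d^{-10}$ in this norm.

For densities $\psi$ with respect to $\pi$, and for $u\in\theta^\perp$, define
$$\Delta(\psi)=\frac{\mathbb E_\pi\psi^{1+\varepsilon}-1}\varepsilon\ge0,\qquad \Lambda(u)=\max_\psi\big\{\mathbb E_\pi[\psi\,u\cdot\xi]-\Delta(\psi)\big\}\ge0 .$$
The maximizer is $\psi_u=((u\cdot\xi+t)/p)_+^{p-1}$, where $t$ normalizes the density. Write $\Delta=\Delta(\psi_u)$, $\omega=\mathbb E_\pi\psi_u^{1-\varepsilon}$ and $d\pi'=\psi_u^{1-\varepsilon}d\pi/\omega$. Differentiation gives

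$$(17)\qquad \nabla\Lambda=\mathbb E_\pi[\psi_u\xi],\qquad \nabla^2\Lambda=\frac{p-1}p\,\omega\operatorname{Cov}_{\pi'}(\xi).$$

We show next that

$$(18)\qquad \text{at most } 4J(\Delta+L) \text{ eigenvalues of } \nabla^2\Lambda \text{ are below } 1/(400d).$$

If $\varepsilon\Delta>1$, then $4J\Delta\ge d$ and there is nothing to prove. Otherwise Schwarz's inequality gives $\omega\ge1/(1+\varepsilon\Delta)\ge\frac12$. Jensen's inequality, applied to $\log\psi_u^\varepsilon$, bounds the relative entropy:
$$\operatorname{KL}(\pi'\|\pi)\le\varepsilon^{-1}\log(1/\omega)\le\Delta .$$

Suppose $j+1$ eigenvalues are below $1/(400d)$. By (17), as many eigenvalues of the covariance are below $1/(100d)$. In the span of their eigenvectors choose a $j$-dimensional subspace orthogonal to $\mathbb E_{\pi'}\zeta$, and let $R$ be the orthogonal projection on it. Then $\mathbb E_{\pi'}|R\lambda_0\zeta|^2\le j/(100d)$, so $\mathbb E_{\pi'}|Rz|^2\le j/(25d)$. Hence the ellipsoid
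$$E'=\Big\{z:\ |z|^2+3|Rz|^2\le1+\frac{6j}{25d}\Big\}$$
has $\pi'(E')\ge\frac12$, while $\operatorname{vol}E'/\operatorname{vol}E\le e^{3j/25}2^{-j}\le e^{-j/2}$. By (15), $\pi(E')\le e^{-j/(2J)}/\beta$. Therefore
$$\Delta\ge\operatorname{KL}(\pi'\|\pi)\ge\frac12\Big(\frac j{2J}-\log\frac1\beta\Big)-\log2 ,$$
and (18) follows.

Now put
$$q=hp/L>L,\qquad \sigma_0=\sqrt q/d,\qquad \eta=8\sigma_0^2J .$$
For $v\in\theta^\perp$ let $u=u(v)$ be the unique solution of $\nabla\Lambda(u)+\eta u=v$. It is a continuously differentiable Lipschitz function of $v$, and by (17),
$$v\cdot u=\Lambda(u)+\Delta+\eta|u|^2\ge\Delta+\eta|u|^2 .$$
Take $v=\sigma_0g$. Gaussian integration by parts and (18) give
$$\mathbb E\Delta+\eta\,\mathbb E|u|^2\le\sigma_0^2\,\mathbb E\operatorname{tr}(\nabla^2\Lambda+\eta I)^{-1}\le400q+\tfrac12(\mathbb E\Delta+L).$$
All terms are finite, since $|u|\le|v|/\eta$. Thus $\mathbb E\Delta\le801q$ and $\mathbb E|\eta u|^2\le C\sigma_0^2Jq$. Here $\varepsilon q\le2h/L$ and $Jq=dh\le p/L^4$. By Markov's inequality, with probability at least $3/4$,
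$$\varepsilon\Delta\le h,\qquad \big|\sigma_0g-\mathbb E_\pi[\psi_u\xi]\big|=|\eta u|\le\sigma_0\sqrt p/100 .$$

Extend $\psi_u$ by the value $1$ outside the chosen range of $\lambda$. When $\varepsilon\Delta\le h$, (16) then shows that $(\beta/\lambda_0)\mathbb E_\pi[\psi_u\xi]\in F$. In the norm $\lambda_0|\cdot|$ this is the hypothesis of Lemma 3 with $\sigma=\beta\sigma_0$. By (10), $\sigma\sqrt p\ge ch\sqrt L$. This proves (a), and with it the lemma. ∎

The last lemma shows that no strategy can do much better, even on a paraboloid. It holds for every $d$ and every $n\ge1$.

**Lemma 5:** Let $\Omega$ be centered at $0$, and let $y(x)=-|x|^2$ be evaluated at any $n$ points satisfying (2). Then the region of uncertainty has

$$(19)\qquad \operatorname{rad}\ \ge\ \min\Big\{\frac D2,\ \frac\delta{256}\Big(\frac d{\log2n}\Big)^{3/2}\Big\}.$$

**Proof:** A point $z\in\Omega$ belongs to the region if there are affine functions $\ell_j$ with

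$$(20)\qquad \ell_j(x_j)=|x_j|^2,\qquad \ell_j(x_i)<|x_i|^2\ \ (i\ne j),\qquad \max_j\ell_j(z)<\min_i|x_i|^2 .$$

Indeed, choose $t_0$ strictly between the two sides of the last inequality. For small $\epsilon>0$ the function
$$-\max\Big\{t_0+\epsilon|x-z|^2,\ \max_j\big(\ell_j(x)+\epsilon|x-x_j|^2\big)\Big\}$$
is strictly concave, takes the observed values, and has its maximum at $z$.

Put $\beta^2=4\log(2n)/d$, and suppose first that $\beta\le\frac12$. For a uniformly distributed unit vector $u$ and a fixed vector $v$, the inequality $|u\cdot v|\le\beta|v|$ fails with probability at most $2e^{-d\beta^2/2}$. So at least half of all directions $u$ satisfy it for all the vectors $v=x_j$ and $v=x_i-x_j$ at once.

For such a $u$, let $z=tu$ with $0<t<\min\{D,\delta/(3\beta^3)\}$. Put $\kappa=3\beta^2t\le t$ and
$$\ell_j(x)=|x_j|^2+(2x_j-\kappa u)\cdot(x-x_j).$$
Since $\kappa\beta<\delta$, condition (2) gives, for $i\ne j$,
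$$|x_i|^2-\ell_j(x_i)\ge|x_i-x_j|\,\big(|x_i-x_j|-\kappa\beta\big)>0 .$$
Moreover
$$\ell_j(z)=-|x_j|^2+(2t+\kappa)\,u\cdot x_j-\kappa t\le\tfrac94\beta^2t^2-3\beta^2t^2<0 .$$
Thus (20) holds on at least half of the ball of radius $\min\{D,\delta/(3\beta^3)\}$, which gives (19).

If $\beta>\frac12$, the second term in (19) is less than $\delta/4$. Let $z\in\Omega$ be any unevaluated point with $|z|<\delta/4$. For each $j$ with $|x_j|\ge\delta/2$, use the $\ell_j$ above with $\kappa=0$; then $\ell_j(z)<0$. At most one $x_j$ remains, and it is strictly the nearest to $0$. For it take $\ell_j(x)=|x_j|^2-\epsilon(z-x_j)\cdot(x-x_j)$ with $\epsilon>0$ small. Again (20) holds, and (19) follows. ∎

Note that Lemma 5 applies to every run of a strategy, so randomization does not evade it. Neither does advance knowledge that the function is concave.

**Theorem:** There are absolute constants $c,C>0$ such that the bounds (3) hold whenever (4) holds. The upper bound is attained by a deterministic strategy that uses only comparisons of the observed values.

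**Proof:** The lower bound is Lemma 5. For the upper bound, take $C$ so large that (4) forces $d$ to be large. The search has three stages. Evaluated points have volume zero and are disregarded when the region of uncertainty is described.

In the first two stages we maintain a convex body $K$ containing the region of uncertainty; initially $K=\Omega$. Move the origin to its centroid, take the ellipsoid $E$ of (A), and put $A=H=E/d$. Use coordinates in which $H=B$, so that $dB\subset K\subset2d^2B$. Let $X$ be the unit sphere and $h=2^{-12}d^{-5}$. Let $Q(x)$ consist of the points $x\pm\sqrt h\,e_i$, where the $e_i$ form an orthonormal basis of $x^\perp$. Then (6) holds.

If $z\in K$ and $x\cdot z\ge\frac12$, the point $\zeta=z/(x\cdot z)$ satisfies $|\zeta-x|\le4d^2$, and so
$$\frac\alpha{1-\alpha}|\zeta-x|\le64hd^2=\sqrt{h/d}.$$
Hence $x-\frac\alpha{1-\alpha}(\zeta-x)\in\operatorname{conv}Q(x)$, and $z\in Z(x)$. When (5) holds, Lemma 2 therefore removes the whole cap $\{z\in K:x\cdot z\ge\frac12\}$ with $O(5^k+d^7)$ evaluations.

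This cap contains the image of $\{z\in K:x\cdot z\ge0\}$ under the contraction of ratio $1-1/(2d)$ toward the point $d\,x\in K$. By (A), it holds at least the fraction $1/(2e)$ of the volume of $K$. Observe also that $\operatorname{rad}A\ge\operatorname{rad}K/(2d^2)$ in the original coordinates.

In the first stage take $k=1$. Condition (5) holds as long as $\operatorname{rad}K\ge d^{11}n\delta$. The radius falls below this value after $O(d^8\log(D/\delta))$ evaluations.

In the second and third stages take $k=\lceil\frac1{10}\log n\rceil$. Then $k\le d$, $5^k\le5n^{1/6}$ and $(n/h)^{1/k}\le e^{20}$. Condition (5) now holds as long as $\operatorname{rad}K\ge d^5\delta$. The second stage brings the radius below this value in $O(d^2)$ rounds.

In the third stage $K$ is fixed, and we maintain a Borel set $U\subset K$ containing the region of uncertainty; initially $U=K$. Let $p=\lfloor\log n/(C_1L)\rfloor$, where $C_1$ is a large absolute constant. If $C\ge2C_1$, then $2\le p\le d$. Take $h$ from (10). By (11), condition (5) holds for the bodies of Lemma 4 as long as

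$$(21)\qquad \operatorname{rad}U\ge C_2\,\delta\,(d/p)^{3/2}L^{9/2},$$

where $C_2\ge1$ is another absolute constant. The hypothesis $\operatorname{rad}K\le d^5\operatorname{rad}U$ of that lemma is then satisfied as well.

While (21) holds, apply Lemmas 4 and 2 and replace $U$ by $U\setminus Z(x)$. Each round takes $O(5^k)+d^{O(p)}$ evaluations and removes at least the fraction $d^{-O(p)}$ of $U$. The volume can fall by a factor of at most $d^{5d}$ before (21) fails, so there are $d^{O(p)}$ rounds.

The three stages together use at most
$$O\big(d^8\log(D/\delta)\big)+n^{1/6}d^{O(p)}$$
evaluations. By (4) this is less than $n$ when first $C_1$ and then $C$ are chosen large enough. Lemma 2 therefore guarantees (2) throughout. At the end (21) fails. Since $p\ge\log n/(2C_1L)$, this is the upper bound in (3). ∎

Whether the factor $(\log d)^6$ can be removed is not decided here.
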